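# Exact Trade-offs Between Training Set Size and Query Time for the Natural Classifier on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural classifier of Hyvönen, Jääsaari and Roos selects as nearest neighbor candidates the labels of the training queries that share a cell with the query point. We determine how far a larger training set can reduce its query time in the planted Gaussian model. In this model there are $m$ corpus points, the dimension lies between $\omega(\log m)$ and $m^{o(1)}$, and one nearest neighbor is sought, whose correlation with the query is $\rho$. With $m^\alpha$ training queries, $1<\alpha<1/\rho^2$, the best forest with hyperplane splits has query cost $m^{q+o(1)}$. Here $q=1-\rho\alpha$ up to $\alpha=2/(1+\rho)$, and $q=(\sqrt{1-\rho^2}-\rho\sqrt{\alpha-1})^2$ beyond that point. The lower bound holds at any constant recall, for forests of any size and depth, however they are trained. The matching forest has vanishing 0-1 risk. It follows that the natural classifier is polynomially slower than lookup search when $\alpha<2/(1+\rho)$, and can be polynomially faster when $\alpha>2/(1+\rho)$. We also find the exact exponent for data-independent partitions with unpruned label lists, and show that it is strictly larger.

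## 1 Introduction

Partition-based methods for approximate nearest neighbor (ANN) search route a query to a few cells and examine the corpus points listed there. In *lookup search*, a cell lists the corpus points that it contains. Hyvönen et al. (2022, 2024) treat candidate set selection as multilabel classification. This leads to the *natural classifier*, in which a cell lists the nearest neighbors of the training queries that it contains. They prove consistency results for this classifier, and in their experiments it is always faster than lookup search. Their closing question, about convergence rates, is motivated by the hope that more training data gives shorter query times. They also propose supervised trees with oblique splits as a possible improvement.

In this article, we compute how much these two resources can give on the standard random instance of ANN search. Let the corpus have $m$ points, let a query have correlation $\rho$ with its nearest neighbor, and let there be $m^\alpha$ training queries, where $1<\alpha<1/\rho^2$. We show that the optimal query cost of the natural classifier, over all forests with hyperplane splits, has the exponent

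$$
q_{\rm sup}(\alpha)=\begin{cases}1-\rho\alpha, & \alpha\le\alpha_0,\\[2pt] \big(\sqrt{1-\rho^2}-\rho\sqrt{\alpha-1}\big)^2, & \alpha\ge\alpha_0,\end{cases}
\qquad \alpha_0:=\frac{2}{1+\rho}. \tag{1}
$$

Lookup search has the exponent $q_0:=(1-\rho)/(1+\rho)$, which equals $q_{\rm sup}(\alpha_0)$. Training data therefore does reduce the query time polynomially, but polynomially many training queries *per corpus point* are needed just to match lookup search. Adding the corpus to the training set removes the disadvantage below $\alpha_0$, but does not lower the point at which the exponent starts to improve.

Sec. 2 describes the data model, Sec. 3 the index structures, and Sec. 4 the earlier work. We prove the lower bound in Sec. 5 and construct a matching forest in Sec. 6. Sec. 7 solves the same problem for partitions that do not depend on the data, and Sec. 8 compares the exponents.

## 2 Background and notation

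### 2.1 The planted Gaussian model

Fix $\rho\in(0,1)$ and $\alpha\in(1,1/\rho^2)$, and put
$$\sigma:=\sqrt{1-\rho^2},\qquad \beta:=\alpha-1,\qquad n:=\lceil m^\alpha\rceil .$$
All limits are taken as $m\to\infty$, with $d/\log m\to\infty$ and $d=m^{o(1)}$. Constants may depend on $\rho$ and $\alpha$.

The corpus points $c_1,\dots,c_m$ are drawn independently from the standard Gaussian measure $\gamma$ on $\mathbb R^d$. A query is
$$X=\rho c_J+\sigma Z,$$
where $J$ is uniform on $\{1,\dots,m\}$, $Z\sim\gamma$, and $J$, $Z$ and the corpus are independent. Given the corpus, the training pairs $(X_i,J_i)$, $i=1,\dots,n$, are independent copies of $(X,J)$. We call the corpus and the training set together *the data*.

Let $V_j:=\{x:\langle x,c_j\rangle\ge\rho d/2\}$. For $j\ne J$, the quantities $\|X-c_J\|^2$, $\|X-c_j\|^2$, $\langle X,c_J\rangle$ and $\langle X,c_j\rangle$ are sums of $d$ i.i.d. subexponential variables, with means $2(1-\rho)d$, $2d$, $\rho d$ and $0$. Bernstein's inequality and a union bound show that, with probability $1-m^{-\omega(1)}$,

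$$c_J \text{ is the nearest neighbor of } X,\qquad X\in V_j\iff j=J, \tag{2}$$

and that the same holds for every training pair. We therefore use $J$ as the label of $X$.

### 2.2 Hypercontractivity

For a Borel set $R$, define $f_R(c):=\mathbb P\{\rho c+\sigma Z\in R\}$. The query distribution given the corpus is $\mu(R)=\frac1m\sum_j f_R(c_j)$. Expectations of functions of $f_R$ are taken with $c\sim\gamma$, so $\mathbb E f_R=\gamma(R)$.

The hypercontractive inequality of Nelson (1973), applied to the indicator of $R$, states that $\|f_R\|_{1+\theta}\le\|\mathbf 1_R\|_{1+\rho^2\theta}$ for every $\theta>0$. We use it in the form

$$
\mathbb E f_R^{1+\theta}\le\gamma(R)^{1+\theta-\kappa},\qquad \kappa=\kappa(\theta):=\frac{\rho^2\theta(1+\theta)}{1+\rho^2\theta}. \tag{3}
$$

Note that $0<\kappa<\theta$, that $\kappa\le1$ for $\theta\le1/\rho$, and that $\kappa(1/\rho)=1$.

## 3 Tree indexes

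An *index* is a finite rooted tree. Each node $v$ other than the root has a *test*, which is an open halfspace, a closed halfspace, or $\mathbb R^d$. The *cell* $R_v$ is the intersection of the tests on the path from the root to $v$. Each node also has a *list* $L_v\subseteq\{1,\dots,m\}$.

A query $x$ visits every node with $x\in R_v$. There it reads $L_v$ and evaluates the tests of the $\deg(v)$ children, at cost $w_v:=1+\deg(v)+|L_v|$. A unit of cost takes $O(d)=m^{o(1)}$ arithmetic operations. Given the data and the index, the average cost and the recall are

$$
Q:=\sum_v w_v\,\mu(R_v),\qquad \mathrm{Rec}:=\mathbb P\Big\{J\in\bigcup_{v:\,X\in R_v}L_v\Big\}.
$$

A forest of $T$ trees is an index whose root has $T$ children with the test $\mathbb R^d$. Sibling cells may overlap, so the definition also covers backtracking into every child that lies within a fixed margin of the query.

**Three kinds of index.** We distinguish indexes by what they may list.

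- In a *natural* index, $j\in L_v$ only if $R_v$ contains a training query with label $j$.
- In a *lookup* index, $j\in L_v$ only if $c_j\in R_v$.
- In an *augmented* index, $j\in L_v$ only if at least one of these two conditions holds. This amounts to adding the pairs $(c_j,j)$ to the training set.

**The natural classifier.** The natural classifier stores at each leaf the labels observed there, together with their proportions. An empty leaf stores nothing. The classifier averages these proportions over the leaves of the query and returns the labels whose average exceeds a threshold $\tau\ge0$.

It is thus a natural index. Its recall is at most $\mathrm{Rec}$, with equality at $\tau=0$. A lower bound for natural indexes covers every threshold, every reweighting of the observed labels, and every rule for pruning the lists. In the same way, lookup indexes cover lookup search and voting search (Hyvönen et al., 2016).

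## 4 Related work

Cayton and Dasgupta (2007) and Dong et al. (2020) learn partitions for nearest neighbor search. Khanna et al. (2026) learn an index with query time $o(md)$ from sample queries, assuming Gaussian-like marginals and the existence of a perfect halfspace tree. Sufficient sample sizes are known for query-driven range searching (Fotakis et al., 2025) and for query-aware replication of points across cells (arXiv:2612.41460). Bazzani and Dasgupta (2026) prove that the standard $k$-d tree fails in high dimension. We know of no earlier lower bound on the query time of the natural classifier in terms of its training set size.

The use of noise operators in ANN lower bounds comes from Motwani et al. (2007) and Panigrahy et al. (2010). With $\rho=1-1/c^2$, the exponent $q_0$ is the familiar hashing exponent $1/(2c^2-1)$ (Andoni and Razenshteyn, 2015). Andoni and Razenshteyn (2016) prove it optimal for data-dependent hash functions with short descriptions, and we borrow their idea of taking a union bound over descriptions. A supervised forest can be large enough to encode all the data, so we apply the union bound to its subtrees and combine the results by a charging argument.

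The closest result is the trade-off between space and time of Laarhoven (2015) and Andoni et al. (2017). The latter paper proves it optimal for data-independent *list-of-points* structures. The second branch of (1) is their curve, with the training set size in place of the space. Their lower bound does not imply ours, because our cells depend on the data and our space is unrestricted: one training query can contribute a list entry to every tree. Indeed, the first branch of (1) lies strictly below their curve for $\alpha<\alpha_0$.

## 5 Lower bound for supervised forests

In this section $q:=q_{\rm sup}(\alpha)$ for natural indexes, and $q:=\min\{q_0,q_{\rm sup}(\alpha)\}$ for augmented indexes. Put $\Lambda:=m^{1-q}$. Since $1-\rho^2\alpha=(\sigma-\rho\sqrt\beta)(\sigma+\rho\sqrt\beta)$, both branches of (1) give

$$0<q<1-\rho^2\alpha. \tag{4}$$

Listing $j$ in a cell $R$ adds at most $f_R(c_j)/m$ to the recall, and it adds $\mu(R)$ to the cost. We show that in a fixed cell, only a few of the labels that may be listed have $f_R(c_j)$ much larger than $\Lambda\gamma(R)$. A supervised tree can create more such labels, but only a few for each split that it pays for.

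### 5.1 Exceptional labels

Let $N:=\lceil2m^\beta\rceil$. By the Chernoff bound, with probability $1-o(1)$ no label occurs more than $N$ times in the training set. We attach to each $c_j$ a batch of $N$ conditionally independent points with law $\mathcal N(\rho c_j,\sigma^2I)$. We couple them with the data so that, on this event, the batch contains all the training queries with label $j$. The $m$ pairs consisting of a corpus point and its batch are i.i.d.

Say that $j$ is *supported* in $R$ if a point of its batch lies in $R$. In the augmented case, $j$ is also supported in $R$ if $c_j\in R$.

Let $h:=\lceil\log_2m^\alpha\rceil$. The *level* of a node is $\ell_v:=\min\{h,\lfloor\log_2(1/\gamma(R_v))\rfloor\}$. Put $t_\ell:=\Lambda2^{-\ell}$ for $\ell<h$, and $t_h:=0$. The *exceptional* labels are

$$
E(R,\ell):=\{j: j\text{ is supported in }R\text{ and }f_R(c_j)>t_\ell\}.
$$

This set increases with $R$. Write $E_v:=E(R_v,\ell_v)$, and $E(U):=\bigcup_{v\in U}E_v$ for a set $U$ of nodes. The root has no exceptional labels, because $t_0\ge1$.

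We need three auxiliary results, which are proved in Appendix A. The first concerns one fixed set, and the second holds for all indexes at once.

**Lemma 1.** *There is a constant $C_0$ such that $\mathbb E|E(R,\ell)|\le C_0$ for every $\ell\in\{0,\dots,h\}$ and every fixed Borel set $R$ with $\gamma(R)\le2^{1-\ell}$.*

**Lemma 2.** *There is $K=O(d\log m)$, $K\geq1$, such that with probability $1-o(1)$ every index of depth at most $m^q$ satisfies:*

*(a) $|E(U)|\le K|U|$ for every connected set $U$ of nodes that contains the root;*

*(b) $\mu(R_v)\ge2^{-\ell_v}/16$ for every node with $\ell_v<h$.*

Part (a) allows a deep node to have many exceptional labels. The third lemma charges these labels to its ancestors.

Levels do not decrease along paths from the root. Call a maximal connected set of nodes of equal level a *block*. Let $\mathrm{top}(P)$ be the highest node of the block $P$. A block $P'\neq P$ is *above* $P$ if it contains an ancestor of $\mathrm{top}(P)$.

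**Lemma 3.** *Suppose that an index satisfies Lemma 2(a). Then each block $P$ can be given a set of labels $F_P$ with the following properties. If $G_P$ is the union of $F_{P'}$ over the blocks $P'$ above $P$, then*
$$
F_P\cap G_P=\emptyset,\qquad E_{\mathrm{top}(P)}\subseteq G_P,\qquad |F_P|\le e(h+1)K\Big(1+\sum_{v\in P}\deg(v)\Big).
$$

### 5.2 The bound

**Theorem 1.** *In the model of Sec. 2.1, fix $p,\varepsilon>0$. With probability $1-o(1)$ over the data, the following hold for all indexes with $\mathrm{Rec}\ge p$ simultaneously.*

*(i) Every natural index has $Q\ge m^{q_{\rm sup}(\alpha)-\varepsilon}$.*

*(ii) Every augmented index has $Q\ge m^{\min\{q_0,\,q_{\rm sup}(\alpha)\}-\varepsilon}$.*

*(iii) Every lookup index has $Q\ge m^{q_0-\varepsilon}$.*

*Proof.* A lookup index is augmented for every training set, so (iii) follows from (ii) with $\alpha=\alpha_0$. We prove (i) and (ii) together. Assume that the conclusions of Lemma 2 hold and that the batches contain the training set.

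Suppose that an index of the relevant kind has $\mathrm{Rec}\ge p$ and $Q<m^{q-\varepsilon}$. Delete its nodes of depth greater than $m^q$. A query that visits such a node costs more than $m^q$, so by Markov's inequality the recall falls by at most $m^{-\varepsilon}$. The cost does not rise. Apply Lemma 3 to the remaining index.

Write $f_v:=f_{R_v}$, and let $t_P$ be the threshold at the level of the block $P$. Since $E_{\mathrm{top}(P)}\subseteq G_P$,

$$
j\text{ is supported in }R_{\mathrm{top}(P)}\text{ and }j\notin G_P\quad\Longrightarrow\quad f_{\mathrm{top}(P)}(c_j)\le t_P. \tag{5}
$$

Suppose that $X\in R_v$ and $J\in L_v$, and let $P$ be the block of $v$. Then $J$ is supported in $R_v$, and hence in the cell of every ancestor of $v$. There are two cases.

- If $J\notin G_P$, then (5) gives $f_v(c_J)\le t_{\ell_v}$.
- If $J\in G_P$, then $J\in F_{P'}$ for a block $P'$ above $P$. In this case $X\in R_{\mathrm{top}(P')}$ and $J\notin G_{P'}$, so (5) gives $f_{\mathrm{top}(P')}(c_J)\le t_{P'}$.

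Given the data and the batches, the event $\{J=j,\ X\in R\}$ has probability $f_R(c_j)/m$. A union bound over the pairs $(v,j)$ of the first case and the pairs $(P',j)$ of the second gives

$$
\mathrm{Rec}\le\frac1m\sum_v|L_v|\,t_{\ell_v}+\frac1m\sum_P|F_P|\,t_P\le\frac{e(h+1)K}{m}\sum_vw_v\,t_{\ell_v}.
$$

By Lemma 2(b) and $t_h=0$, every node satisfies $t_{\ell_v}\le16\Lambda\,\mu(R_v)$. Therefore
$$p-m^{-\varepsilon}\le16e(h+1)K\,m^{-q}Q\le m^{-\varepsilon+o(1)},$$
which is false for large $m$. ∎

## 6 Forests that attain the lower bound

We first build a random tree that ignores the data, and then refine its leaves by supervised oblique splits.

### 6.1 The base tree

The base tree applies min-wise hashing (Broder, 1997) to the set of large coordinates of a point. It is an axis-aligned version of the spherical cap carving used by Andoni et al. (2014).

Its parameters are constants $a,u,z>0$ with $a=\rho u+\sigma z$, and a large constant $\lambda$. Define the sets of coordinates
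$$
A(x):=\{l:x_l\ge a\lambda\},\qquad B(c):=\{l:u\lambda\le c_l\le u\lambda+1\}.
$$

The tree has $b:=\lceil2\ln m/\lambda^2\rceil$ rounds, each with an independent uniformly random ordering of the coordinates. In a round, the tree tests $x_l\ge a\lambda$ in that order until a test succeeds. The *outcome* is the first element of $A(x)$, or a blank if $A(x)$ is empty. A *base cell* consists of the points with a given sequence of $b$ outcomes. The depth is at most $bd=m^{o(1)}$.

Call a training query $X_i$ a *witness* if it lies in the base cell of $X$ and all $b$ outcomes of this cell belong to $B(c_{J_i})$. The next lemma is also proved in Appendix A.

**Lemma 4.** *Assume $z^2\ge\beta$, fix $\varepsilon>0$, and let $\lambda$ be a sufficiently large constant. With probability $1-m^{-\omega(1)}$ over the data and the query, the following hold over the randomness of one base tree.*

*(a) A witness with label $J$ exists with probability at least $m^{-q'-\varepsilon}$, where*
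$$q':=u^2+2z^2-a^2-\beta. \tag{6}$$

*(b) The expected number of witnesses with other labels is at most $m^{\alpha-u^2-z^2+\varepsilon}$.*

*(c) The expected number of training queries with other labels in the base cell of $X$ is at most $m^{\alpha-a^2+\varepsilon}$.*

*(d) If $a=u=1$, the base cell of $X$ contains $c_J$ with probability at least $m^{-q_0-\varepsilon}$, and it contains at most $m^\varepsilon$ other corpus points in expectation. This part does not need $z^2\ge\beta$.*

### 6.2 The supervised refinement

Say that a base cell *selects* the label $j$ if it contains a training query with label $j$ and all its outcomes belong to $B(c_j)$. Refine each base cell in three steps.

1. Test the halfspaces $V_j$ of the selected labels one after another. Whenever a test succeeds, the point goes to a leaf.
2. Split the remaining region at medians of the first coordinate, until each part contains at most one training query.
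3. Split each part that contains a training query $X_i$ by the halfspace $V_{J_i}$.

Nodes without training queries need not be expanded, so the tree can be built in polynomial time.

**Theorem 2.** *In the model of Sec. 2.1, fix $\varepsilon>0$. There is a randomized forest with hyperplane splits on which the natural classifier with $\tau=0$ returns exactly $\{J\}$ with probability $1-o(1)$, and for which $\mathbb EQ\le m^{q_{\rm sup}(\alpha)+\varepsilon}$. There is also a forest on which lookup search has expected recall $1-o(1)$ and $\mathbb EQ\le m^{q_0+\varepsilon}$. Probabilities and expectations are over the data, the forest and the query.*

*Proof.* Choose
$$
(u^2,z^2):=\begin{cases}\big(\tfrac{1+\rho}{2}\alpha,\ \tfrac{1-\rho}{2}\alpha\big),&\alpha\le\alpha_0,\\[2pt] (1,\beta),&\alpha\ge\alpha_0.\end{cases}
$$
In both cases $u^2+z^2=\alpha$ and $u\le1$. Hence $z^2\ge\beta$ and $q'=1+z^2-a^2$. In the first case $a=u$, so $q'=1-\rho\alpha$. In the second case $a=\rho+\sigma\sqrt\beta$, so $q'=(\sigma-\rho\sqrt\beta)^2$. Thus $q'=q_{\rm sup}(\alpha)$.

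Apply Lemma 4 with $\varepsilon/4$, and take $T=\lceil m^{q'+\varepsilon/2}\rceil$ independent refined trees. Assume that the conclusions of the lemma hold, and that (2) holds for the query and all the training queries. The complementary event has probability $m^{-\omega(1)}$. Since the cost is always polynomial in $m$, that event contributes $o(1)$ to the expected cost.

By (2), every nonempty leaf has a single label $j$ and lies inside $V_j$. The query lies in no $V_j$ with $j\ne J$, so no wrong label is returned.

If a tree has a witness with label $J$, then the base cell of $X$ selects $J$. Step 1 then sends $X$ and the witness to the same leaf, and $J$ is returned. By Lemma 4(a), all $T$ trees fail with probability at most $\exp(-m^{\varepsilon/4})$.

Every label other than $J$ that the base cell of $X$ selects is the label of a witness. By Lemma 4(b), the expected cost of one tree is therefore $O(bd+m^{\varepsilon/4}+\log n)$. Multiplying by $T$ proves the first claim.

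For lookup search, use $\lceil m^{q_0+\varepsilon/2}\rceil$ base trees with $a=u=1$, and apply Lemma 4(d) with $\varepsilon/4$ in the same way. ∎

## 7 Data-independent partitions

We now ask whether the refinement was necessary. Consider $T$ finite Borel partitions of $\mathbb R^d$, chosen independently of the data, with cells of any shape. The natural classifier reads the full list $L(R):=\{J_i:X_i\in R\}$ in each of the $T$ cells that contain the query. Even if locating these cells is free, it pays $1+|L(R)|$ for each of them.

Define
$$
q_{\rm ind}(\alpha):=\begin{cases}1-\dfrac{2\rho^2\alpha}{1+\rho^2},&\alpha\le\alpha_1,\\[8pt] \dfrac{(\sigma\sqrt\alpha-\sqrt\beta)^2}{\rho^2},&\alpha\ge\alpha_1,\end{cases}
\qquad\alpha_1:=\frac{(1+\rho^2)^2}{\rho^2(3+\rho^2)}.
$$
Direct comparison gives $\alpha_0<\alpha_1<1/\rho^2$ and $q_{\rm ind}(\alpha)>0$.

**Theorem 3.** *In the model of Sec. 2.1, let $m$ be sufficiently large. If the natural classifier on data-independent partitions, with unpruned lists, has expected recall $p$, then its expected cost is at least $p\,m^{q_{\rm ind}(\alpha)}/32$. Conversely, for every fixed $\varepsilon>0$, there is a data-independent forest with axis-aligned splits on which it has expected recall $1-o(1)$ at $\tau=0$, and $\mathbb EQ\le m^{q_{\rm ind}(\alpha)+\varepsilon}$.*

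*Proof.* Put $r:=\min\{1+\rho^2,\ \sigma\sqrt{\alpha/\beta}\}$, and define $\theta$ by $r=1+\rho^2\theta$. Then $\theta\in(0,1]$, and $\theta=1$ exactly when $\alpha\le\alpha_1$. Choose
$$a:=\sqrt\alpha,\qquad u:=\rho(1+\theta)a/r,\qquad z:=\sigma a/r.$$
These satisfy $a=\rho u+\sigma z$ and $u^2+(1+\theta)z^2=\alpha(1+\theta-\kappa)$. Also $z^2\ge\beta$, with equality if $\theta<1$. Hence (6) becomes
$$
q'=\theta-\alpha\kappa+(1-\theta)(z^2-\beta)=\theta-\alpha\kappa .
$$
If $\theta=1$, this is the first branch of $q_{\rm ind}$. If $z^2=\beta$, then $q'=u^2+z^2-a^2=(\sigma a-z)^2/\rho^2$, which is the second branch. Thus $q_{\rm ind}(\alpha)=q'=\theta-\alpha\kappa$.

*Upper bound.* Take $\lceil m^{q'+\varepsilon/2}\rceil$ base trees with these parameters, and apply Lemma 4 with $\varepsilon/4$. Part (a) gives expected recall $1-o(1)$. Since $a^2=\alpha$, part (c) bounds the expected cost of one tree by $O(bd+m^{\varepsilon/4})$.

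*Lower bound.* Condition on the partitions. Let $\nu:=n/m$ and $M:=m^\theta n^{-\kappa}$. Then $M\ge m^{q_{\rm ind}(\alpha)}/2\ge2$ for large $m$. For a cell $R$, write $s:=\gamma(R)$, $f:=f_R$ and $g:=\min\{1,\nu f\}$.

Given the corpus, $j\in L(R)$ with probability $1-(1-f(c_j)/m)^n$, which lies between $g(c_j)/2$ and $g(c_j)$. Distinct corpus points are independent. Counting only the labels other than $J$, we find that the cell contributes to the expected cost the amount
$$\mathrm{cost}(R)\ge s\big(1+\tfrac m4\,\mathbb Eg\big).$$
It contributes at most $\mathrm{gain}(R):=\mathbb E[fg]$ to the expected recall. Since $g\le(\nu f)^\theta$ and $0<\theta-\kappa<1$, inequality (3) gives

$$
\mathrm{gain}(R)\le\nu^\theta s^{1+\theta-\kappa}=\frac{s\,(ns)^{\theta-\kappa}}{M}\le\frac{s\max\{1,ns\}}{M}. \tag{7}
$$

Suppose first that $ns\le M/2$. Then (7) gives $\mathbb E[f\mathbf 1\{\nu f>1\}]\le\mathrm{gain}(R)\le s/2$, and so
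$$m\,\mathbb Eg\ge m\nu\,\mathbb E[f\mathbf 1\{\nu f\le1\}]\ge ns/2. \tag{8}$$
Hence $\mathrm{cost}(R)\ge s(1+ns/8)\ge M\,\mathrm{gain}(R)/8$.

Suppose next that $ns>M/2$. Apply (8) to a subset of $R$ of measure $M/(2n)$. Since $g$ increases with the set, $m\,\mathbb Eg\ge M/4$. Hence $\mathrm{cost}(R)\ge sM/16\ge M\,\mathrm{gain}(R)/16$.

Summing over all the cells of all the partitions completes the proof. ∎

## 8 Comparison of the methods

Theorems 1–3 determine the optimal exponent of each method at every fixed recall level in $(0,1)$. Table 1 gives numerical values.

**Corollary 1.** *In the model of Sec. 2.1, with the indexes of Sec. 3:*

*(i) If $\alpha<\alpha_0$, lookup search attains a smaller exponent than any natural index. If $\alpha>\alpha_0$, the natural classifier attains a smaller exponent than any lookup index.*

*(ii) The optimal exponent of augmented indexes is $q_0$ for every $\alpha\le\alpha_0$, and $q_{\rm sup}(\alpha)$ for $\alpha\geq\alpha_0$.*

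*(iii) $q_{\rm sup}(\alpha)<q_{\rm ind}(\alpha)$ for every $\alpha\in(1,1/\rho^2)$. Both are positive, and both tend to zero as $\alpha\to1/\rho^2$.*

*Proof.* The function $q_{\rm sup}$ is strictly decreasing and equals $q_0$ at $\alpha_0$. Natural and lookup indexes are both augmented. Parts (i) and (ii) therefore follow from Theorems 1 and 2.

In (iii), the positivity and the limits follow from the formulas. For $\alpha\ge\alpha_1$,
$$\rho\big(\sqrt{q_{\rm ind}}-\sqrt{q_{\rm sup}}\big)=\sigma\big(\sqrt{1+\beta}-\rho-\sigma\sqrt\beta\big).$$
This is positive by the Cauchy–Schwarz inequality, in which equality would require $\alpha=1/\rho^2$.

On $[1,\alpha_1]$, the function $q_{\rm ind}$ is affine. The function $q_{\rm sup}$ is convex, because its first branch is tangent to its convex second branch. The strict inequality holds at $\alpha_1$, and at $\alpha=1$ it reads $1-\rho<(1-\rho^2)/(1+\rho^2)$, which is true. It therefore holds on the whole interval. ∎

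**Table 1.** Optimal query cost exponents for $\rho=1/2$ with $m^\alpha$ training queries.

| method | $\alpha\to1$ | $\alpha=4/3$ | $\alpha=2$ | $\alpha=3$ | $\alpha\to4$ |
|---|---|---|---|---|---|
| lookup or voting | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 |
| natural, data-independent partitions | 0.600 | 0.467 | 0.202 | 0.029 | 0 |
| natural, supervised forest | 0.500 | 0.333 | 0.134 | 0.025 | 0 |
| augmented | 0.333 | 0.333 | 0.134 | 0.025 | 0 |

## 9 Conclusion

In the planted Gaussian model, a larger training set reduces the query time of the natural classifier at a polynomial rate, and (1) is the best exponent that a forest with hyperplane splits can reach. The classifier overtakes lookup search at $m^{2/(1+\rho)}$ training queries. Its exponent tends to zero only as their number approaches $m^{1/\rho^2}$. Supervised oblique splits strictly improve on data-independent partitions with unpruned lists throughout the range $1<\alpha<1/\rho^2$.

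**Limitations.** Our results concern a single nearest neighbor on random high-dimensional data, and they ignore factors $m^{o(1)}$. They do not conflict with the experiments of Hyvönen et al., who train on the corpus with ten or more labels per point. Our augmented indexes give each corpus point only its own label. Theorem 1 does not cover backtracking guided by a global priority queue, or classifiers that can score a label in a cell where it has not been observed. Theorem 3 assumes that the lists are read in full.

**Future research directions.** The forest of Theorem 2 is designed for the model. It remains open whether a greedy criterion, such as the multinomial likelihood, attains (1) with oblique splits. It is also open whether the bound persists when the labels are propagated along the nearest neighbor graph of the corpus.

## Appendix A. Proofs

### Proof of Lemma 1

Every corpus point and every batch point has law $\gamma$. For $\ell=h$, the expected number of supported labels is therefore at most $m(N+1)2^{1-h}=O(1)$.

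Let $\ell<h$, and write $s:=2^{-\ell}$, $t:=\Lambda s$ and $f:=f_R$. Choose
$$
\theta:=1/\rho\quad\text{if }\alpha\le\alpha_0,\qquad\theta:=\frac{\sigma}{\rho\sqrt\beta}-1\quad\text{if }\alpha\ge\alpha_0.
$$
In both cases $0<\theta\le1/\rho$, so $\kappa\in(0,1]$. Substitution gives

$$
\frac{1+\beta\kappa}{1+\theta-\kappa}=\rho^2+\frac{\sigma^2}{1+\theta}+\beta\rho^2\theta=1-q_{\rm sup}(\alpha). \tag{9}
$$

Given $c_j$, the batch of $j$ meets $R$ with probability at most $\min\{1,Nf(c_j)\}$. By Markov's inequality and (3), the expected number of exceptional labels supported through their batches is at most

$$
\begin{aligned}
m\,\mathbb E\big[\min\{1,Nf\}\mathbf 1\{f>t\}\big]
&\le m\min\{t^{-1-\theta},\,Nt^{-\theta}\}\,\mathbb Ef^{1+\theta}\\
&\le C\min\big\{m\Lambda^{-1-\theta}s^{-\kappa},\ m^\alpha\Lambda^{-\theta}s^{1-\kappa}\big\}\\
&\le C\,m^{1+\beta\kappa}\Lambda^{-(1+\theta-\kappa)},
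\end{aligned}
$$

where $C$ is a constant. The last step bounds the minimum by the geometric mean with weights $1-\kappa$ and $\kappa$, in which $s$ cancels. By (9) and $\Lambda\ge m^{1-q_{\rm sup}(\alpha)}$, the result is at most $C$.

In the augmented case we must also count the labels with $c_j\in R$ and $f(c_j)>t$. By (3) with $\theta=1/\rho$, their expected number is at most
$$
m\min\{\gamma(R),\ \mathbb P\{f>t\}\}\le C'\min\{ms,\ m\Lambda^{-1-1/\rho}s^{-1}\}\le C'm\Lambda^{-(1+\rho)/(2\rho)}.
$$
This is at most $C'$, because here $\Lambda\ge m^{1-q_0}=m^{2\rho/(1+\rho)}$. ∎

### Proof of Lemma 2

*Discretizing the tests.* Put $\delta:=2^{-h-2}/m$. We construct a fixed family $\mathcal B$ of pairs $(H^-,H^+)$, called brackets. Each bracket will satisfy $\gamma(H^+\setminus H^-)\le\delta$, and every test $H$ will satisfy $H^-\subseteq H\subseteq H^+$ for some bracket.

Let $D$ be the ball of radius $m$ around the origin. For large $m$ we have $\gamma(D^c)\le\delta/2$. On $D$, every test agrees with a strict or weak inequality $\langle y,x\rangle\le t$, where $\|y\|=1$ and $|t|\le m+1$. Round $y$ to a point $y'$ of a $\delta/(8m)$-net of the unit sphere, and round $t$ to a multiple $t'$ of $\delta/8$. Set
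$$
H^-:=D\cap\{\langle y',x\rangle<t'-\delta/4\},\qquad H^+:=D^c\cup\{\langle y',x\rangle\le t'+\delta/4\}.
$$
These sets enclose $H$, and their difference lies in the union of $D^c$ and a slab of width $\delta/2$. The net can be chosen with at most $(24m/\delta)^d$ points, so $\log|\mathcal B|=O(d\log m)$.

For a node $v$, let $R_v^-$ and $R_v^+$ be the intersections of the lower and of the upper sets along its path. The depth is at most $m^q\le m$, so
$$R_v^-\subseteq R_v\subseteq R_v^+,\qquad\gamma(R_v^+\setminus R_v^-)\le2^{-h-2}.$$
It follows that $\gamma(R_v^+)\le2^{1-\ell_v}$. If $\ell_v<h$, then $\gamma(R_v)>2^{-\ell_v-1}$, and hence $\gamma(R_v^-)\ge2^{-\ell_v-2}\ge m^{-\alpha}/4$.

*Part (a).* Describe a connected set $U$ of $k$ nodes containing the root by its shape as an ordered tree, its brackets, and its levels. There are at most $(4|\mathcal B|(h+1))^k$ descriptions. We need only those in which $\gamma(R_v^+)\le2^{1-\ell_v}$ at every node.

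Fix such a description. The size of $\bigcup_{v\in U}E(R_v^+,\ell_v)$ is a sum of $m$ independent indicators, one for each label. By Lemma 1 its mean is at most $C_0k$. For $K\ge6C_0$, it exceeds $Kk$ with probability at most $(eC_0/K)^{Kk}\le2^{-Kk}$.

Take $K:=6C_0+\log_2(4|\mathcal B|(h+1)m)$. The total failure probability over all descriptions is then at most $\sum_{k\ge1}m^{-k}=o(1)$. Since $E_v\subseteq E(R_v^+,\ell_v)$, part (a) follows.

*Part (b).* By (4), we can fix $\theta>0$ so small that $\xi:=1-\rho^2\alpha(1+\theta)>q$. Put $\Gamma:=2^{1/\theta}(4m^\alpha)^{\rho^2(1+\theta)}$. Let $R$ be a fixed set with $s:=\gamma(R)\ge m^{-\alpha}/4$. By (3) and $\kappa\le\rho^2\theta(1+\theta)$,
$$
\mathbb E\big[f_R\mathbf 1\{f_R>\Gamma s\}\big]\le s^{1-\kappa}\Gamma^{-\theta}\le s/2.
$$

The independent variables $\min\{1,f_R(c_j)/(\Gamma s)\}$ thus lie in $[0,1]$, and their sum has mean at least $m/(2\Gamma)$. By the Chernoff bound, the sum is at least $m/(4\Gamma)$ except with probability $\exp(-m/(16\Gamma))=\exp(-\Omega(m^\xi))$. When the sum is that large, $\mu(R)\ge s/4$.

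There are at most $(|\mathcal B|+1)^{m^q}=\exp(m^{q+o(1)})$ possible sets $R_v^-$. Since $\xi>q$, a union bound shows that with probability $1-o(1)$, every node with $\ell_v<h$ satisfies
$$\mu(R_v)\ge\mu(R_v^-)\ge\gamma(R_v^-)/4\ge2^{-\ell_v}/16.$$
∎

### Proof of Lemma 3

Put $K_g:=K(1+\frac1{h+1})^g$. If a block has $g$ blocks above it, then $g\le h$, and so $K_{g+1}\le eK$.

We define the sets $F_P$ from the root downwards. On reaching a block $P$ with $g$ blocks above it, we maintain the invariant

$$
|E(U)\setminus G_P|\le K_g|U|\quad\text{for every connected }U\text{ with highest node }\mathrm{top}(P). \tag{10}
$$

For the block of the root, (10) is Lemma 2(a), and $E_{\mathrm{top}(P)}=\emptyset=G_P$.

Let $P^+$ consist of $P$ and all the children of its nodes, so that $|P^+|=1+\sum_{v\in P}\deg(v)$. Among the connected sets $U\supseteq P^+$ with highest node $\mathrm{top}(P)$, choose one that maximizes
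$$\Phi(U):=|E(U)\setminus G_P|-K_{g+1}|U|.$$
Set $F_P:=E(U)\setminus G_P$, which is disjoint from $G_P$. By (10), $|U|\ge|F_P|/K_g$, and therefore
$$
-K_{g+1}|P^+|\le\Phi(P^+)\le\Phi(U)\le|F_P|\Big(1-\frac{K_{g+1}}{K_g}\Big)=-\frac{|F_P|}{h+1}.
$$
This gives the bound on $|F_P|$.

Now let $P'$ be a block whose highest node is a child of a node of $P$. Then $\mathrm{top}(P')\in U$ and $G_{P'}=G_P\cup E(U)$. In particular, $E_{\mathrm{top}(P')}\subseteq G_{P'}$.

If $U'$ is connected with highest node $\mathrm{top}(P')$, then $U\cup U'$ was a candidate in the maximization. Hence
$$
0\ge\Phi(U\cup U')-\Phi(U)=|E(U')\setminus G_{P'}|-K_{g+1}|U'\setminus U|.
$$
This proves (10) for $P'$ and completes the induction. ∎

### Proof of Lemma 4

*One coordinate.* Let $C\sim\mathcal N(0,1)$. Given $C$, let $Y_1,Y_2,Y_3$ be independent with law $\mathcal N(\rho C,\sigma^2)$. For $k=1,2,3$, define
$$
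\pi_*:=\mathbb P\{Y_1\ge a\lambda\},\qquad\pi_k:=\mathbb P\{u\lambda\le C\le u\lambda+1,\ Y_1,\dots,Y_k\ge a\lambda\}.
$$
When $C$ is in this interval, $(a\lambda-\rho C)/\sigma=z\lambda+O(1)$. Gaussian tail estimates therefore give, as $\lambda\to\infty$,
$$
\ln\pi_*=-a^2\lambda^2/2+O(\lambda),\qquad\ln\pi_k=-(u^2+kz^2)\lambda^2/2+O(\lambda).
$$

Write $x\approx m^y$ if $|\log_mx-y|\le O(1/\lambda)+o(1)$. By the choice of $b$,
$$
\pi_*^b\approx m^{-a^2},\qquad\pi_k^b\approx m^{-u^2-kz^2},\qquad2^b\approx m^0. \tag{11}
$$

*The good event.* Condition on the labels $J,J_1,\dots,J_n$. The $d$ coordinates of the data and the query are then i.i.d. Each set in the following table has a binomial size, with $d$ trials and the stated success probability.

| set | condition | probability |
|---|---|---|
| $A(X)$, $A(X_i)$, $A(c_j)$ | | $\pi_*$ |
| $A(X)\cap B(c_J)$ | | $\pi_1$ |
| $A(X)\cap A(X_i)\cap B(c_J)$ | $J_i=J$ | $\pi_2$ |
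| $A(X)\cap A(X_i)\cap A(X_{i'})\cap B(c_J)$ | $J_i=J_{i'}=J$, $i\ne i'$ | $\pi_3$ |
| $A(X)\cap A(X_i)\cap B(c_{J_i})$ | $J_i\ne J$ | $\pi_*\pi_1$ |
| $A(X)\cap A(X_i)$, $A(X)\cap A(c_j)$ | $J_i\ne J$, $j\ne J$ | $\pi_*^2$ |

For fixed $\lambda$, these probabilities are positive constants. There are polynomially many sets, and $d/\log m\to\infty$. Hence, with probability $1-m^{-\omega(1)}$, every size is within a factor of two of its mean. With the same probability, the label $J$ occurs between $m^\beta/2$ and $2m^\beta$ times in the training set. Fix data and a query with these properties.

*One tree.* In one round, the points $x^1,\dots,x^k$ have a common outcome that lies in a given set $B$ of coordinates with probability
$$
\frac{|B\cap A(x^1)\cap\dots\cap A(x^k)|}{|A(x^1)\cup\dots\cup A(x^k)|}. \tag{12}
$$
In each use below, $k\le3$ and the denominator lies between $d\pi_*/2$ and $6d\pi_*$. The rounds are independent, so we can raise (12) to the power $b$ and apply (11).

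(a) Let $W$ count the witnesses with label $J$. Then
$$
\mathbb EW\approx m^{\beta+a^2-u^2-2z^2}=m^{-q'},\qquad
\mathbb E[W(W-1)]\approx m^{2\beta+a^2-u^2-3z^2}=m^{-q'+\beta-z^2}.
$$
Since $z^2\ge\beta$, we obtain
$$\mathbb P\{W>0\}\ge(\mathbb EW)^2/\mathbb EW^2\ge m^{-q'-O(1/\lambda)-o(1)}.$$

(b) A training query with another label is a witness with probability $\approx m^{-u^2-z^2}$. There are at most $n$ such queries.

(c) Such a query lies in the base cell of $X$ with probability $\approx m^{-a^2}$.

(d) If $a=u=1$, then $z^2=(1-\rho)^2/\sigma^2=q_0$ and $B(c_J)\subseteq A(c_J)$. By (12), $c_J$ lies in the base cell of $X$ with probability at least $(\pi_1/(8\pi_*))^b\approx m^{-q_0}$. Every other corpus point lies there with probability $\approx m^{-1}$.

Choosing $\lambda$ so large that every term $O(1/\lambda)$ is below $\varepsilon/2$ proves all four claims. ∎
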